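# Differentiating Particle Filters to Every Order with Optimal Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ścibior and Wood made the particle filter differentiable with a stop-gradient correction that leaves its forward pass intact. They proved that first derivatives of unnormalized expectations are then unbiased, and conjectured the same for all orders. We prove the conjecture, but also show that their estimator of the $k$-th derivative of the log-marginal likelihood can have variance of order $T^{k+1}/N$, for $N$ particles and $T$ time steps. Letting derivatives flow through one additional parent per particle removes the problem. The forward pass, the linear cost and the unbiasedness are retained, and every derivative of the log-marginal likelihood has error $O(\sqrt{T/N}+T/N)$. For $N\ge T$, no algorithm with the same number of model evaluations has a better rate. When only a fraction $\delta$ of the particles receives a second parent, the error at order $k$ is multiplied by $\min(T,1/\delta)^{k/2}$, and this factor is sharp.

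## 1 Introduction

Newton steps, standard errors and Laplace approximations in sequential latent variable models require the Hessian of the log-marginal likelihood. Differentiating through such procedures requires still higher derivatives. The differentiable particle filter (DPF) of Ścibior and Wood (2021) supplies all of them by repeated automatic differentiation (AD). Their Theorem 1 shows that its first derivatives of expectations under the unnormalized posterior are unbiased. It does not cover higher orders and gives no error bound.

At first order, accuracy over long sequences is well understood. The score estimator computed by DPF has variance growing at least quadratically in $T$ (Poyiadjis et al., 2011), while backward sampling achieves linear growth at linear cost (Olsson and Westerborn, 2017; Dau and Chopin, 2023). These analyses use the fact that the score is the posterior *mean* of an additive functional. The $k$-th derivative involves a posterior *cumulant*, in which terms of size $T^k$ cancel, so the analyses do not carry over. We are not aware of a bound with the first-order dependence on $T$ for any $k\ge2$, even at cost quadratic in $N$.

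In this paper we obtain such bounds for every $k$. We study a family of stop-gradient corrections, shown in Algorithm 1, indexed by the probability $\delta$ that a particle is given a second parent. DPF is the case $\delta=0$. The table shows the worst-case mean squared error of the $k$-th derivative when $N$ is at least a constant multiple of $T$. For the first three rows we prove matching upper and lower bounds.

| Method | Model evaluations | Mean squared error |
|---|---|---|
| DPF ($\delta=0$) | $NT$ | $\Theta(T^{k+1}/N)$ |
| Algorithm 1, $\delta\ge 1/T$ | $(1+\delta)NT$ on average | $\Theta(\delta^{-k}\,T/N)$ |
| Algorithm 1, $\delta=1$ | $2NT$ | $\Theta(T/N)$ |
| Any algorithm | $2NT$ | $\Omega(T/N)$ |

We also show that all derivatives of filtering expectations are accurate uniformly in time when $\delta>0$, and that all derivatives of unnormalized expectations are unbiased for every $\delta$. The main text states the results, and the supplementary materials contain the proofs.

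## 2 Preliminaries

### 2.1 Particle filters

Fix observations $y_{1:T}$ and an initial law $p(dx_0)$ that does not depend on $\theta$. Write
$$p_{t,\theta}(x,x')=p_\theta(x_t=x',\,y_t\mid x_{t-1}=x),$$
and let $q_t(x,x')$ be the proposal. Both are strictly positive densities in $x'$ with respect to a $\sigma$-finite measure. The marginal likelihood is $Z(\theta)=\Gamma_\theta(1)$, where
$$\Gamma_\theta(f)=\int f(x_{0:T})\,p(dx_0)\prod_{t=1}^Tp_{t,\theta}(x_{t-1},x_t)\,dx_{1:T}.$$

The filter runs at a parameter $\theta_0$, and $\partial^k$ denotes the $k$-th derivative at $\theta_0$. We take $\theta$ to be scalar until Section 4.2. The proposal may depend on $\theta_0$ but is not differentiated. We abbreviate
$$p_t=p_{t,\theta_0},\qquad \ell_t=p_{t,\theta}/p_t .$$
Throughout, the model and the test functions are $K$ times continuously differentiable near $\theta_0$, for an arbitrary fixed $K$. We assume that $\Gamma_\theta(f_\theta)$ can be differentiated $K$ times under the integral sign.

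Resampling is performed at each step and is unbiased, meaning that particle $j$ has $N\bar w^j$ offspring in expectation. We call a scheme *independent* if the ancestors are conditionally independent given the past. Multinomial, stratified and residual resampling are examples.

The error bounds use the following condition.

**Assumption 1.** There are constants $\kappa\ge1$, $c_t>0$ and $M_m<\infty$ such that, for all $t,x,\tilde x,x'$:

- (a) $\kappa^{-1}\le p_t(x,x')/(c_t\,q_t(x,x'))\le\kappa$;
- (b) $\int q_t(x,x')^2/q_t(\tilde x,x')\,dx'\le\kappa$;
- (c) $\int q_t(x,x')\,|\partial^k\ell_t(x,x')|^m\,dx'\le M_m$ for $1\le k\le K$ and all $m\ge1$.

The usual strong mixing conditions, namely two-sided bounds on the densities and bounded derivatives of their logarithms, imply Assumption 1. It also admits models where they fail. An example is the bootstrap filter for $x_t=F_\theta(x_{t-1})+\text{Gaussian noise}$ on $\mathbb R^d$, when $F_\theta$, the observation log-density and their $\theta$-derivatives are bounded.

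### 2.2 The stop-gradient operator

The expression $\bot(E)$ has the value of $E$, and AD treats it as a constant. Given a program that uses $\bot$, hold all samples fixed and replace each $\bot(E)$ by its numerical value at $\theta_0$. The result is an ordinary function of $\theta$, which we call the *frozen program*. Applying AD $k$ times returns its $k$-th derivative at $\theta_0$. All derivatives of estimators below have this meaning.

## 3 Method

> **Algorithm 1** (two-parent differentiable particle filter, $\delta\in[0,1]$).
>
> Draw $x_0^i\sim p(dx_0)$ independently and set $\bar v_0^i=1/N$. For $t=1,\dots,T$:
>
> 1. Resample $a_t^{1:N}$ using the weights $\bot(\bar v_{t-1}^{1:N})$. Draw $x_t^i\sim q_t(x_{t-1}^{a_t^i},\cdot)$ and set $w_t^i=\frac1N\,(p_t/q_t)(x_{t-1}^{a_t^i},x_t^i)$.
> 2. Independently for each $i$, with probability $\delta$ draw $b_t^i$ from the categorical distribution $\bot(\bar v_{t-1}^{1:N})$. Otherwise set $b_t^i=a_t^i$.
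> 3. Set
> $$S_t^i=\sum_{j\in(a_t^i,\,b_t^i)}\frac{\bar v_{t-1}^j}{\bot(\bar v_{t-1}^j)}\,p_{t,\theta}(x_{t-1}^j,x_t^i),\qquad v_t^i=\bot(w_t^i)\,\frac{S_t^i}{\bot(S_t^i)}.$$
> 4. Set $V_t=\sum_iv_t^i$ and $\bar v_t^i=v_t^i/V_t$.
>
> Return $\hat Z=\prod_{t=1}^TV_t$.

A sum over $(a,b)$ has two terms, even if $a=b$. Since $v_t^i$ evaluates to $w_t^i$, the particles, the weights and the likelihood estimate are exactly those of the standard filter. With $\delta=0$ we recover DPF. For every $\delta$, a derivative of fixed order costs $O(NT)$ operations.

Our bounds are expressed through
$$L=\min(T,1/\delta),$$
with $1/0=\infty$. This is the time scale on which a lineage proceeds without branching.

### 3.1 Estimating derivatives of the log-marginal likelihood

Let $\mathcal E_k=\partial^k\log\hat Z-\partial^k\log Z$, and let $\|\cdot\|_r$ be the $L^r$ norm over the randomness of the algorithm. The following is our main result.

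**Theorem 1.** *Suppose that Assumption 1 holds and resampling is independent. For every $r\ge2$ there are $C$ and $N_0$, depending only on $K,r,\kappa,(M_m)$, such that for all $T\ge1$, $\delta\in[0,1]$, $N\ge N_0L$ and $0\le k\le K$,*
$$\|\mathcal E_k\|_r\le C\,L^{k/2}\left(\sqrt{\frac TN}+\frac TN\right),\qquad |\mathbb E\,\mathcal E_k|\le C\,L^{k/2}\,\frac TN .$$

For $\delta=1$ we have $L=1$. The particle requirement is then independent of $T$, and every derivative obeys the same bound as $\log\hat Z$ itself. In particular, the observed information per time step is estimated with error $O((NT)^{-1/2}+N^{-1})$. Any fixed $\delta>0$ gives the same rates, so an arbitrarily small relative overhead suffices.

The proof treats the Taylor polynomial of each weight as part of the state of the particle. After a Doob transform, the likelihood ratios perturb these polynomials by mean-zero terms, while averaging over two parents contracts them by uniform convexity. A single Lyapunov function, with a different exponent for each Taylor coefficient, balances the two effects at all orders at once.

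### 3.2 Estimating expectations

Given $f_\theta(x_{0:T})$, let $\hat f^i$ be its average over the backward paths that start at $x_T^i$ and move from each particle to one of its two parents. The probabilities of the two moves are the two terms of $S_t^i$ divided by their sum, and they are differentiated along with everything else.

If $\delta=0$, then $\hat f^i$ is $f_\theta$ evaluated on the ancestral lineage. If $f_\theta$ depends only on $x_T$, then $\hat f^i=f_\theta(x_T^i)$ for every $\delta$. In other cases $\hat f^i$ is a smoothed version of the lineage estimate. For additive $f_\theta$ it can be computed recursively at linear cost.

**Theorem 2.** *For every unbiased resampling scheme, all $N,T,\delta$ and all $k\le K$, without Assumption 1,*
$$\mathbb E\Big[\partial^k\Big(\hat Z\sum_i\bar v_T^i\hat f^i\Big)\Big]=\partial^k\,\Gamma_\theta(f_\theta).$$

The case $\delta=0$, $k=1$ is the theorem of Ścibior and Wood, and the case $\delta=0$, $k\ge2$ is their conjecture. Normalized expectations are biased, but their errors can be controlled.

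**Theorem 3.** *In the setting of Theorem 1, let $|\partial^jf_\theta(x)|\le1$ for $0\le j\le K$ and all $x$. Put*
$$\mathcal E_k^f=\partial^k\Big(\sum_i\bar v_T^if_\theta(x_T^i)-\mathbb E_\theta[f_\theta(x_T)\mid y_{1:T}]\Big).$$
*Then $\|\mathcal E_k^f\|_r\le CL^{k/2}/\sqrt N$ and $|\mathbb E\,\mathcal E_k^f|\le CL^{k/2}/N$.*

For fixed $\delta>0$, both bounds are uniform in time.

## 4 Extensions

### 4.1 Lower bounds

**Theorem 4.** *Fix $k\ge1$. There are constants $c,N_1>0$, depending only on $k$, and a two-state model satisfying Assumption 1 for every $K$, for which Algorithm 1 with multinomial resampling satisfies (a) and (b).*

*(a) For all $\delta$, $T\ge k$ and $N\ge N_1T$, we have $\operatorname{Var}\mathcal E_k\ge cL^kT/N$. For $\delta=0$,*
$$\lim_{N\to\infty}N\operatorname{Var}\mathcal E_k=(k!)^2\binom{T+1}{k+1}.$$

*(b) For all $\delta,T,N$, we have $|\mathbb E\,\mathcal E_2|\ge T\min(L,N)/(16N)$.*

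*Moreover:*

*(c) Consider any randomized algorithm that accesses the model through at most $2NT$ adaptive queries $(t,x,x')$, each returning the function $\theta\mapsto p_{t,\theta}(x,x')$. On some model satisfying Assumption 1 with $\kappa=1$ and $M_m=(k!)^m$, its estimate of $\partial^k\log Z$ has mean squared error at least $(k!)^2T/(8N)$.*

Part (a) shows that the first term in Theorem 1 is sharp at every order, and part (b) shows that the second is sharp for the Hessian. By (b), the DPF Hessian can have bias proportional to $T$ whenever $N\le T$. By (c), Algorithm 1 with $\delta=1$ is minimax rate-optimal at every order when $N\ge\max(T,N_0)$.

### 4.2 Vector parameters and additive functionals

A mixed partial derivative of order $k$ is a fixed linear combination of $k$-th derivatives along lines through $\theta_0$. Theorems 1–3 therefore hold for vector parameters when the derivative conditions are imposed on all partial derivatives.

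This also covers smoothing. Let $f_\theta=\sum_t\varphi_{t,\theta}(x_{t-1},x_t)$, where the terms and their derivatives are uniformly bounded. The proofs never use the normalization of $p_{t,\theta}$, so they apply to $p_{t,\theta}\exp(\zeta\varphi_{t,\theta})$ at $(\theta,\zeta)=(\theta_0,0)$. By (3) below, the $\zeta$-derivative of $\log\hat Z$ at $\zeta=0$ is $\sum_i\bar v_T^i\hat f^i$. For $k<K$, the $k$-th derivative of this smoothing estimate thus satisfies Theorem 1 with $k+1$ in place of $k$.

## 5 Related Work

The second parent in Algorithm 1 adapts ideas from particle smoothing. Olsson and Westerborn (2017) discovered that two backward draws stabilize additive smoothing. Bunch and Godsill (2013) replaced exact backward draws by MCMC moves started at the ancestor, and our weights average over one such move with the acceptance rule of Barker (1965). Mastrototaro et al. (2024) perform backward sampling only occasionally. The closest analysis is that of Dau and Chopin (2023), who prove non-asymptotic stability of a general class of sparse backward kernels for additive functionals. Our Lemma 1 is a weighted form of their invariance condition. What we add is the analysis beyond first order, with its sharp dependence on $k$, $T$ and $\delta$.

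For backward smoothers, Dubarry and Le Corff (2013) obtained the rate $\sqrt{T/N}+T/N$ for additive functionals. Time-uniform results for the first derivative of the filter are due to Del Moral et al. (2015) and Tadić and Doucet (2018a) at quadratic cost, and to Olsson and Westerborn Alenlöv (2020) at linear cost. Tadić and Doucet (2018b) prove stability of the higher derivatives of the *exact* filter by induction on the order, as we do for the backward functions in Lemma 2.

Nemeth et al. (2016) and Tan et al. (2024) reduce variance at linear cost by shrinking or discounting the past, which introduces additional bias. The latter need only a differentiable simulator, and they read stop-gradient as reweighting to a nearby parameter, as we do. The factor $S/\bot(S)$ is the DiCE construction of Foerster et al. (2018). Cérou et al. (2026) use reweighting to obtain unbiased derivatives of any order of asymptotic variances, with constants that depend on the horizon. Theorem 2 is elementary from this viewpoint.

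We also use the martingale decomposition of Feynman–Kac errors (Del Moral, 2004), and Theorem 4(c) uses the random-sign argument of Bakhvalov (1959).

## 6 Discussion

With one parent, each additional order of differentiation multiplies the worst-case variance by $T$. With two, the order affects only the constant.

Our results are theoretical, and we have not tracked how that constant grows with the order. Algorithm 1 must evaluate transition densities. Assumption 1 excludes some common models, including linear Gaussian ones, for which only Theorem 2 applies. We have shown the factor $L^{k/2}$ in the bias bound to be sharp only for $k=2$.

## References

- Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. *Vestnik Moskov. Univ.*
- Barker, A. A. (1965). Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. *Aust. J. Phys.*
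- Bunch, P. and Godsill, S. (2013). Improved particle approximations to the joint smoothing distribution using Markov chain Monte Carlo. *IEEE Trans. Signal Process.*
- Cérou, F., Héas, P. and Rousset, M. (2026). Extended variance estimation in sequential Monte Carlo. arXiv:2612.13796.
- Dau, H.-D. and Chopin, N. (2023). On backward smoothing algorithms. arXiv:2207.00976.
- Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.
- Del Moral, P., Doucet, A. and Singh, S. (2015). Uniform stability of a particle approximation of the optimal filter derivative. arXiv:1106.2525.
- Dubarry, C. and Le Corff, S. (2013). Non-asymptotic deviation inequalities for smoothed additive functionals in nonlinear state-space models. *Bernoulli*.
- Foerster, J. et al. (2018). DiCE: the infinitely differentiable Monte Carlo estimator. *ICML*.
- Mastrototaro, A., Olsson, J. and Alenlöv, J. (2024). Fast and numerically stable particle-based online additive smoothing: the AdaSmooth algorithm. *JASA*.
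- Nemeth, C., Fearnhead, P. and Mihaylova, L. (2016). Particle approximations of the score and observed information matrix for parameter estimation in state space models with linear computational cost. arXiv:1306.0735.
- Olsson, J. and Westerborn, J. (2017). Efficient particle-based online smoothing in general hidden Markov models: the PaRIS algorithm. arXiv:1412.7550.
- Olsson, J. and Westerborn Alenlöv, J. (2020). Particle-based online estimation of tangent filters with application to parameter estimation in nonlinear state-space models. arXiv:1712.08466.
- Poyiadjis, G., Doucet, A. and Singh, S. (2011). Particle approximations of the score and observed information matrix in state space models with application to parameter estimation. *Biometrika*.
- Ścibior, A. and Wood, F. (2021). Differentiable particle filtering without modifying the forward pass. arXiv:2106.10314.
- Tadić, V. and Doucet, A. (2018a). Bias of particle approximations to optimal filter derivative. arXiv:1806.09590.
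- Tadić, V. and Doucet, A. (2018b). Stability of optimal filter higher-order derivatives. arXiv:1806.09595.
- Tan, K., Abkemeier, A., He, K., Hooker, G. and Ionides, E. (2024). Automatic differentiation for inference on partially observed Markov process models. arXiv:2407.03085.

---

# Supplementary Materials

Let $\mathcal F_t$ contain all samples up to time $t$, with $\mathcal F_{-1}$ trivial. The forward values of $\bar v_t^i$ and $V_1\cdots V_t$ are denoted $\bar w_t^i$ and $\hat Z_t$. Constants $0<c\le C<\infty$ may change between lines. They never depend on $t,T,N,\delta$.

## A Detailed derivations

### A.1 The frozen program

For parents $(a,b)$ and a new position $x$ at time $t$, set
$$\beta_j=\frac{p_t(x_{t-1}^j,x)}{p_t(x_{t-1}^a,x)+p_t(x_{t-1}^b,x)},\qquad j\in(a,b).$$
Let $B_t(i,\cdot)$ be the probability vector that places these two masses on the parents of particle $i$. Define functions of $\theta$ by
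$$u_0^i=1,\qquad u_t^i=\sum_jB_t(i,j)\,\ell_t(x_{t-1}^j,x_t^i)\,u_{t-1}^j.\tag{1}$$
In the frozen program, $v_t^i=w_t^i\sum_jB_t(i,j)\ell_t(x_{t-1}^j,x_t^i)\,\bar v_{t-1}^j/\bar w_{t-1}^j$. Induction on $t$ gives
$$V_1\cdots V_t\,\bar v_t^i=\hat Z_t\,\bar w_t^i\,u_t^i.\tag{2}$$

The backward move from $i$ to $j$ in Section 3.2 therefore has probability $B_t(i,j)\ell_tu_{t-1}^j/u_t^i$. The factors $u$ telescope along a path, so
$$\hat Z\sum_i\bar v_T^i\hat f^i=\hat\Gamma_T\Big(f_\theta\prod_t\ell_t\Big),\tag{3}$$
where the random measure
$$\hat\Gamma_T(F)=\hat Z_T\sum_{j_{0:T}}\bar w_T^{j_T}\prod_{t=1}^TB_t(j_t,j_{t-1})\,F(x_0^{j_0},\dots,x_T^{j_T})$$
does not depend on $\theta$.

**Lemma 1.** *For $\mathcal F_{t-1}$-measurable $g(j,x)$, either nonnegative or integrable against the right-hand side,*
$$\mathbb E\Big[\sum_{i,j}w_t^iB_t(i,j)g(j,x_t^i)\,\Big|\,\mathcal F_{t-1}\Big]=\sum_j\bar w_{t-1}^j\int p_t(x_{t-1}^j,x)g(j,x)\,dx.$$

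*Proof.* Write $p^j=p_t(x_{t-1}^j,\cdot)$ and $g^j=g(j,\cdot)$. Since resampling is unbiased, the left side equals
$$\sum_{a,b}\big[(1-\delta)\bar w_{t-1}^a1_{a=b}+\delta\bar w_{t-1}^a\bar w_{t-1}^b\big]\int p^a\,\frac{p^ag^a+p^bg^b}{p^a+p^b}.$$
The bracket and the fraction are symmetric in $(a,b)$, so we may replace the leading $p^a$ by $(p^a+p^b)/2$. Both marginals of the bracket are $\bar w_{t-1}$, which gives the claim. ∎

### A.2 Taylor polynomials and the Doob transform

In the rest of Section A, Assumption 1 is in force. Dividing $p_{t,\theta}$ by $c_t$ changes none of the errors, so we take $c_t=1$.

Put $s=L^{-1/2}\le1$. We identify a function $F(\theta)$ with the degree-$K$ Taylor polynomial of $z\mapsto F(\theta_0+sz)$, regarded as an element of $\mathbb A=\mathbb R[z]/(z^{K+1})$. Its coefficients are
$$F_{[k]}=s^k\,\partial^kF/k!.\tag{4}$$
This identification respects products, quotients and logarithms. The norm $|A|=\sum_k|A_{[k]}|$ is submultiplicative. The set $\mathbb G=\{A:A_{[0]}=1\}$ is a multiplicative group, with $A^{-1}=\sum_{j=0}^K(1-A)^j$. In particular, inversion preserves bounded subsets of $\mathbb G$. Integrals of $\mathbb A$-valued functions are taken coefficientwise.

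Define the backward functions
$$h_T=1,\qquad h_{t-1}(x)=\int p_t(x,x')\ell_t(x,x')h_t(x')\,dx'.$$
The integrals converge absolutely by (a) and (c), and $\int h_0\,dp=Z$ in $\mathbb A$. Factor $h_t=\eta_tH_t$, with $\eta_t>0$ real and $H_t\in\mathbb G$, and set
$$P_t(x,x')=p_t(x,x')\frac{\eta_t(x')}{\eta_{t-1}(x)},\qquad \lambda_t(x,x')=\ell_t(x,x')\frac{H_t(x')}{H_{t-1}(x)}.$$
Then $P_t$ is a Markov density, and
$$\int P_t(x,x')\lambda_t(x,x')\,dx'=1.\tag{5}$$

**Lemma 2.** *Uniformly in all arguments:*

1. *The ratios $\eta_t(x)/\eta_t(\tilde x)$, $\eta_t(x')/\eta_{t-1}(x)$ and $P_t/q_t$ lie in $[c,C]$.*
2. *$\int\min(q_t(x,\cdot),q_t(\tilde x,\cdot))\ge c$, and $\operatorname{osc}(P_tg)\le(1-c)\operatorname{osc}(g)$ for bounded real $g$.*
3. *$|H_t(x)/H_t(\tilde x)|\le C$, and $\int P_t|\lambda_t-1|^m\,dx'\le C_ms^m$ for $m\ge1$.*

*Proof.* (1) Let $\eta_t^+$ and $\eta_t^-$ be the supremum and infimum of $\eta_t$. By (a), (b) and Cauchy–Schwarz,
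$$\eta_{t-1}(x)^2\le\kappa^3\int q_t(\tilde x,\cdot)\,\eta_t^2\le\kappa^4\,\eta_t^+\,\eta_{t-1}(\tilde x).$$
Also $\kappa^{-1}\eta_t^-\le\eta_{t-1}\le\kappa\eta_t^+$. Hence $(\eta_{t-1}^+/\eta_{t-1}^-)^2\le\kappa^5\eta_t^+/\eta_t^-$. Backward induction gives $\eta_t^+/\eta_t^-\le\kappa^5$, and the other two ratios follow.

(2) Write $q,\tilde q$ for the two densities. Cauchy–Schwarz gives
$$1\le\int\min(q,\tilde q)\cdot\int\frac{q^2}{\min(q,\tilde q)}\le(1+\kappa)\int\min(q,\tilde q).$$
Since $P_t\ge cq_t$, any two rows of $P_t$ also overlap by a constant, which yields the contraction.

(3) First take $s=1$. Fix a state $x_*$, and let $\bar H_t=H_t/H_t(x_*)$ and $J_t(x)=\int P_t\ell_t\bar H_t\,dx'$. Then
$$\bar H_{t-1}=J_t/J_t(x_*),\qquad\lambda_t(x,x')=\ell_t(x,x')\bar H_t(x')/J_t(x).$$
Suppose that the coefficients of $\bar H_t$ of order below $k$ are uniformly bounded, which is trivial for $k=1$. By (c), so are those of $J_t$, and $J_{t,[k]}=P_t\bar H_{t,[k]}+O(1)$. In $\mathbb G$, the coefficient $(A/A')_{[k]}$ equals $A_{[k]}-A'_{[k]}$ plus a polynomial in lower coefficients. Therefore
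$$\operatorname{osc}\bar H_{t-1,[k]}\le(1-c)\operatorname{osc}\bar H_{t,[k]}+C.$$
As $\bar H_T=1$ and $\bar H_{t,[k]}(x_*)=0$, the $k$-th coefficient is uniformly bounded too.

By induction, $\bar H_t$, $J_t$ and their inverses are bounded. Thus $|\lambda_t|\le C|\ell_t|$, and (c) gives the moment bound. Passing to general $s$ multiplies the $k$-th coefficient by $s^k$, which is at most $s$ for $k\ge1$. ∎

### A.3 The transformed particle system

Define
$$\nu_t^i=\frac{\bar w_t^i\eta_t(x_t^i)}{\sum_j\bar w_t^j\eta_t(x_t^j)},\qquad Y_t^i=u_t^iH_t(x_t^i),\qquad R_t^i=\frac{Y_t^i}{\nu_t(Y_t)},$$
where $\nu_t(Y)=\sum_i\nu_t^iY^i$. Both $Y_t^i$ and $R_t^i$ lie in $\mathbb G$. By (1),
$$Y_t^i=\sum_jB_t(i,j)\,\lambda_t(x_{t-1}^j,x_t^i)\,Y_{t-1}^j.\tag{6}$$
For $t\ge1$ put
$$\omega_t^i=\frac{Nw_t^i\,\eta_t(x_t^i)}{\sum_j\bar w_{t-1}^j\eta_{t-1}(x_{t-1}^j)}.$$
Then $\nu_t^i=\omega_t^i/\sum_j\omega_t^j$. By Lemma 2, $c\le\omega_t^i\le C$ and $\bar w_t^i\ge c\nu_t^i$.

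For a function $F$ of the two parents and the new position, define
$$\tilde{\mathbb E}_tF=\frac1N\sum_i\mathbb E\big[\omega_t^iF(a_t^i,b_t^i,x_t^i)\mid\mathcal F_{t-1}\big].$$
This is integration against a probability measure, namely
$$\tilde{\mathbb E}_tF=\sum_{a,b}\nu_{t-1}^a\big[(1-\delta)1_{a=b}+\delta\bar w_{t-1}^b\big]\int P_t(x_{t-1}^a,x)F(a,b,x)\,dx.\tag{7}$$
Lemma 1, applied to $g(j,x)\eta_t(x)$, becomes
$$\tilde{\mathbb E}_t\big[\beta_ag(a,x)+\beta_bg(b,x)\big]=\sum_j\nu_{t-1}^j\int P_t(x_{t-1}^j,x)g(j,x)\,dx.\tag{8}$$

## B Proofs

### B.1 Proof of Theorem 2

Apply Lemma 1 with $g(j,x)$ equal to the average of $F(\cdot,x)$ over the $B$-paths that start from particle $j$ at time $t-1$. This gives
$$\mathbb E[\hat\Gamma_t(F)\mid\mathcal F_{t-1}]=\hat\Gamma_{t-1}\Big(\int p_tF\,dx_t\Big).$$
Iterating, $\mathbb E\,\hat\Gamma_T(F)=\Gamma_{\theta_0}(F)$ for nonnegative $F$, and hence for integrable $F$.

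The right side of (3) is a finite sum, so its $k$-th derivative is $\hat\Gamma_T(F)$ with $F=\partial^k(f_\theta\prod_t\ell_t)$. Differentiating under the integral sign gives $\Gamma_{\theta_0}(F)=\partial^k\Gamma_\theta(f_\theta)$. ∎

### B.2 A Lyapunov function for all orders

Fix a multiple $n$ of $2\cdot K!$ with $n\ge4rK(K+2)$. Each $n/k$, for $1\le k\le K$, is an even integer. Define
$$\Psi(A)=\sum_{k=1}^K|A_{[k]}|^{n/k},\qquad\Phi_t=\inf_{G\in\mathbb G}\nu_t\big(\Psi(GY_t)\big).$$
The function $\Psi$ is convex, and $|A_{[k]}|\le\Psi(A)^{k/n}$ for $k\ge1$. The infimum makes $\Phi_t$ insensitive to the normalization of the weights. The next lemma shows that $\Phi_t$ is controlled by differences between particles, and that it controls $R_t$.

**Lemma 3.** *The infimum is attained. For a minimizer $G$, let $A^i=GY_t^i$ and $\Xi=\sum_{a,b}\nu_t^a\nu_t^b\,\Psi(A^a-A^b)$. Then*
$$\Phi_t\le C\,\Xi,\qquad\nu_t(\Psi(R_t))\le C\,\Phi_t.$$

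*Proof.* We drop the index $t$. The objective is continuous and at least $\nu^1\Psi(GY^1)$, whose sublevel sets in $\mathbb G$ are compact. A minimizer therefore exists. If $\Phi=0$, all $A^i$ and $R^i$ equal $1$, so assume $\Phi>0$.

Let $\mu=\nu(A)$ and $d^i=A^i-\mu$. By convexity,
$$\Psi(\mu)\le\Phi,\qquad\nu(\Psi(d))\le\Xi\le2^n\Phi.$$
The coefficient $(\mu^{-1})_{[j]}$ is a linear combination of products of coefficients of $\mu$ whose orders sum to $j$. Hence $|(\mu^{-1})_{[j]}|\le C\Phi^{j/n}$.

Since $R^i=A^i/\mu=1+d^i/\mu$ and $d^i_{[0]}=0$,
$$R^i_{[k]}=\sum_{j=1}^kd^i_{[j]}\,(\mu^{-1})_{[k-j]}.$$
For $j\le k$, Jensen's inequality gives $\nu(|d_{[j]}|^{n/k})\le\Xi^{j/k}$. Using $1/\nu(Y)$ as a competitor in the infimum, we obtain
$$\Phi\le\nu(\Psi(R))\le C\sum_{1\le j\le k\le K}\Xi^{j/k}\Phi^{1-j/k}\le C\,\Xi^{1/K}\Phi^{1-1/K},$$
where the last step uses $\Xi/\Phi\le2^n$. Both claims follow. ∎

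**Lemma 4.** *There is $N_0\ge2$ such that, if $N\ge N_0L$, then $\mathbb E\Phi_t\le C$ for all $t\le T$. Consequently, $\mathbb E\,\nu_t(|R_t|^m)\le C$ for $1\le m\le4r(K+2)$.*

*Proof.* Fix the history up to time $t-1$. Let $G$, $A^j$ and $\Xi$ be as in Lemma 3 at that time. Set
$$X_j=A^j\lambda_t(x_{t-1}^j,x),\qquad\Delta_j=X_j-A^j.$$
By (6), $GY_t^i$ is $\beta_aX_a+\beta_bX_b$ evaluated at $(a_t^i,b_t^i,x_t^i)$.

*Step 1: the effect of the likelihood ratio.* Let $W_j=1+\Psi(A^j)$. By (5), $\Delta_j$ has mean zero under $P_t(x_{t-1}^j,\cdot)$. Since $\lambda_t-1$ has no constant term,
$$|\Delta_{j,[k]}|\le W_j^{(k-1)/n}\,|\lambda_t-1|.$$
For even $m\ge2$, Taylor's formula gives
$$(\xi+\zeta)^m\le\xi^m+m\xi^{m-1}\zeta+C(\xi^{m-2}\zeta^2+\zeta^m).$$
Take $m=n/k$, $\xi=A^j_{[k]}$ and $\zeta=\Delta_{j,[k]}$, and integrate against $P_t(x_{t-1}^j,\cdot)$. The linear term vanishes. By Lemma 2, the last two terms contribute at most
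$$Cs^2W_j^{1-2k/n+2(k-1)/n}\qquad\text{and}\qquad Cs^mW_j^{1-1/k}.$$
Both are at most $Cs^2W_j^{1-2/n}$, because $n\ge2k$. The second also bounds the $k$-th term of $\int P_t\Psi(\Delta_j)$. Summing over $k$,
$$\int P_t(x_{t-1}^j,x)\big[\Psi(X_j)+\Psi(\Delta_j)\big]dx\le\Psi(A^j)+Cs^2W_j^{1-2/n}.\tag{9}$$

*Step 2: the effect of the second parent.* For even $m$ and $\beta\le1/2$,
$$(\beta\xi+(1-\beta)\zeta)^m\le\beta\xi^m+(1-\beta)\zeta^m-2^{1-m}\beta(\xi-\zeta)^m.$$
To see this, write the argument as $2\beta\frac{\xi+\zeta}2+(1-2\beta)\zeta$. Then use convexity and the inequality $(\frac{\xi+\zeta}2)^m+(\frac{\xi-\zeta}2)^m\le\frac{\xi^m+\zeta^m}2$.

Apply this to each coefficient, with $\beta_*=\min(\beta_a,\beta_b)$. Since
$$\Psi(A^a-A^b)\le3^n\big[\Psi(X_a-X_b)+\Psi(\Delta_a)+\Psi(\Delta_b)\big],$$
we get
$$\Psi(\beta_aX_a+\beta_bX_b)\le\sum_{j\in(a,b)}\beta_j\big[\Psi(X_j)+\Psi(\Delta_j)\big]-c\beta_*\Psi(A^a-A^b).\tag{10}$$
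Write $q^j=q_t(x_{t-1}^j,\cdot)$. By (a), Lemma 2 and Cauchy–Schwarz,
$$\int P_t(x_{t-1}^a,\cdot)\,\beta_*\ge c\int\frac{\min(q^a,q^b)^2}{q^a+q^b}\ge\frac c2\Big(\int\min(q^a,q^b)\Big)^2\ge c'.$$
Now (7), the bound $\bar w^b\ge c\nu^b$ and Lemma 3 give
$$\tilde{\mathbb E}_t\big[\beta_*\Psi(A^a-A^b)\big]\ge c\,\delta\,\Xi\ge c'\delta\,\Phi_{t-1}.$$

Apply $\tilde{\mathbb E}_t$ to (10), and bound its first term by (8), (9) and Jensen's inequality. For some fixed $c_1\in(0,1]$,
$$\begin{aligned}\tilde{\mathbb E}_t\Psi(GY_t)&\le(1-c_1\delta)\Phi_{t-1}+\frac CL(1+\Phi_{t-1})^{1-2/n}\\&\le\Big(1-c_1\delta+\frac{c_1}{4L}\Big)\Phi_{t-1}+\frac{C'}L,\end{aligned}\tag{11}$$
where the second line is Young's inequality.

*Step 3: normalization.* Let $\Omega_i=\sum_{j\ne i}\omega_t^j$. Conditionally on $\mathcal F_{t-1}$, it is independent of $(a_t^i,b_t^i,x_t^i)$. It has mean $\bar\Omega_i\ge N-C$ and variance at most $CN$, and $\Omega_i\ge c(N-1)$. The identity
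$$\frac1\Omega=\frac1{\bar\Omega}-\frac{\Omega-\bar\Omega}{\bar\Omega^2}+\frac{(\Omega-\bar\Omega)^2}{\Omega\,\bar\Omega^2}$$
gives $\mathbb E[1/\Omega_i\mid\mathcal F_{t-1}]\le(1+C/N)/N$ once $N$ exceeds a constant. We use the old minimizer $G$ as a competitor at time $t$, together with $\nu_t^i\le\omega_t^i/\Omega_i$, to obtain
$$\mathbb E[\Phi_t\mid\mathcal F_{t-1}]\le(1+C/N)\,\tilde{\mathbb E}_t\Psi(GY_t).$$
For $N\ge N_0L$ with $N_0$ large enough, (11) now implies
$$\mathbb E\Phi_t\le\Big(1-c_1\delta+\frac{c_1}{2L}\Big)\mathbb E\Phi_{t-1}+\frac CL.$$

Taking $G=1/H_0(x_*)$ shows that $\Phi_0\le C$. If $L=1/\delta$, the multiplier is $1-c_1/(2L)$, so the sequence stays bounded. Otherwise $L=T$, the multiplier is at most $1+1/(2T)$, and there are only $T$ steps. In both cases $\mathbb E\Phi_t\le C$.

The last claim follows from Lemma 3 and the bound $|R|^{n/K}\le C(1+\Psi(R))$ on $\mathbb G$. ∎

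### B.3 Proof of Theorem 1

We use the following standard consequence of Burkholder's inequality. If $d_j$ are martingale differences in a fixed finite-dimensional normed space and $m\ge2$, then
$$\Big\|\sum_jd_j\Big\|_m^2\le C\sum_j\|d_j\|_m^2.\tag{12}$$

Let $D_t=\hat Z_t\sum_i\bar w_t^iu_t^ih_t(x_t^i)$ and $D_{-1}=Z$, as elements of $\mathbb A$. By (2), $D_T=\hat Z$. For $t\ge1$ set $U_t^i=Y_t^i/\nu_{t-1}(Y_{t-1})$. For $t=0$, factor $h_0(x_0^i)/Z=\omega_0^iU_0^i$ with $\omega_0^i$ real and $U_0^i\in\mathbb G$, and let $\tilde{\mathbb E}_0F=\mathbb E[\omega_0^1F(x_0^1)]$. Lemma 2 shows that $\omega_0^i\in[c,C]$ and $|U_0^i|\le C$.

The definitions give, for $0\le t\le T$,
$$\frac{D_t}{D_{t-1}}=\frac1N\sum_i\omega_t^iU_t^i=:1+\varepsilon_t.$$
We have $\tilde{\mathbb E}_tU_t=1$. This is immediate for $t=0$, and otherwise follows from (5), (6) and (8). Thus $\mathbb E[\varepsilon_t\mid\mathcal F_{t-1}]=0$.

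For $t\ge1$, convexity, (8) and Lemma 2 give $\tilde{\mathbb E}_t|U_t|^m\le C\nu_{t-1}(|R_{t-1}|^m)$. The summands $\omega_t^iU_t^i$ are conditionally independent, so (12) applies to them conditionally after centering. Together with Lemma 4, this yields
$$\mathbb E\,\tilde{\mathbb E}_t|U_t|^m\le C,\qquad\|\varepsilon_t\|_m\le CN^{-1/2},\qquad 2\le m\le4r(K+2).\tag{13}$$

For $\tau\in[0,1]$, the constant term of $1+\tau\varepsilon_t$ is bounded below by a positive constant. The finite geometric series for the inverse gives
$$|(1+\tau\varepsilon_t)^{-1}|\le C(1+|\varepsilon_t|)^K.\tag{14}$$
Combining (13) and (14) with the identity $\log(1+\varepsilon)-\varepsilon=-\int_0^1\tau\varepsilon^2(1+\tau\varepsilon)^{-1}d\tau$, we find
$$\|\log(1+\varepsilon_t)-\varepsilon_t\|_r\le C/N.$$

Finally,
$$\log\hat Z-\log Z=\sum_{t=0}^T\varepsilon_t+\sum_{t=0}^T\big(\log(1+\varepsilon_t)-\varepsilon_t\big).$$
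The first sum has mean zero, and its $L^r$ norm is at most $C\sqrt{T/N}$ by (12). The second has $L^r$ norm at most $CT/N$. By (4), the $k$-th coefficient of the left side is $L^{-k/2}\mathcal E_k/k!$, which proves both bounds. ∎

### B.4 Proof of Theorem 3

Define $\mathbb A$-valued functions by $\psi_T=f_\theta$ and $\psi_{t-1}(x)=\int P_t\lambda_t\psi_t\,dx'$. Let $\bar\psi_t=\psi_t-\psi_t(x_*)$. By (5),
$$\psi_{t-1}=P_t\psi_t+\int P_t(\lambda_t-1)\bar\psi_t\,dx'.$$
By Lemma 2, the oscillations $o_{t,k}=\operatorname{osc}\psi_{t,[k]}$ satisfy
$$o_{t-1,k}\le(1-c)\,o_{t,k}+C\sum_{j<k}o_{t,j}.$$
This system is triangular with diagonal $1-c$. Hence $\sup|\bar\psi_t|\le C\rho^{T-t}$ for some fixed $\rho<1$.

Let $\pi_t=\sum_i\nu_t^iR_t^i\psi_t(x_t^i)$ and $\pi_{-1}=\int h_0\psi_0\,dp/Z$. By (2), $\pi_T$ is the particle estimate. The functions $h_t\psi_t$ follow the same recursion as $h_t$, with terminal value $f_\theta$, so $\pi_{-1}$ is the exact filtering expectation.

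By (8), or directly when $t=0$, we have $\pi_{t-1}=\tilde{\mathbb E}_t[U_t\psi_t]$. Therefore
$$\pi_t-\pi_{t-1}=\frac{\xi_t}{1+\varepsilon_t}=\xi_t-\frac{\xi_t\varepsilon_t}{1+\varepsilon_t},\qquad\xi_t=\frac1N\sum_i\omega_t^iU_t^i\big(\psi_t(x_t^i)-\pi_{t-1}\big),$$
and $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$.

Note that $\psi_t-\pi_{t-1}=\bar\psi_t-\tilde{\mathbb E}_t[U_t\bar\psi_t]$ and $|U_t|\ge1$. The conditional form of (12) and Jensen's inequality then give
$$\mathbb E\big[|\xi_t|^{2r}\mid\mathcal F_{t-1}\big]\le CN^{-r}\rho^{2r(T-t)}\,\tilde{\mathbb E}_t|U_t|^{4r}.$$
By (13), (14) and Hölder's inequality,
$$\|\xi_t\|_{2r}\le C\rho^{T-t}/\sqrt N,\qquad\|\xi_t\varepsilon_t/(1+\varepsilon_t)\|_r\le C\rho^{T-t}/N.$$
Summing over $t$ and extracting the $k$-th coefficient proves the $L^r$ bound. Since $\mathbb E\xi_t=0$, it also proves the bias bound. ∎

### B.5 Proof of Theorem 4

Here Taylor coefficients are unscaled, so $F_{[k]}=\partial^kF/k!$.

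For (a) and (b), let the states be independent and uniform on $\{-1,1\}$. The observations are binary, with $\Pr(y_t=1\mid x_t)=(1+\theta x_t)/2$. Take all $y_t=1$, $\theta_0=0$ and the bootstrap proposal. Assumption 1 holds, $Z$ is constant, the forward weights are uniform, and
$$u_t^i=(1+\theta x_t^i)\,\frac{u_{t-1}^{a_t^i}+u_{t-1}^{b_t^i}}2,\qquad\frac{\hat Z}Z=\bar u_T,\qquad\text{where }\bar u_t=\frac1N\sum_iu_t^i.$$

Define the polynomials
$$\alpha_t(y)=\sum_k\mathbb E\big[(u^1_{t,[k]})^2\big]y^k,\qquad\gamma_t(y)=\sum_k\mathbb E\big[(\bar u_{t,[k]})^2\big]y^k.$$
Given the past, the $u_t^i$ are i.i.d. with mean $\bar u_{t-1}$, and $x_t^i$ is a random sign independent of the parents. Expanding the squares gives $\alpha_0=\gamma_0=1$ and
$$\alpha_t=(1+y)\Big[\big(1-\tfrac\delta2\big)\alpha_{t-1}+\tfrac\delta2\gamma_{t-1}\Big],\qquad\gamma_t=\tfrac1N\alpha_t+\big(1-\tfrac1N\big)\gamma_{t-1}.\tag{15}$$

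**(a)** Let $\tau$ be geometric on $\{1,2,\dots\}$ with success probability $\delta/2$, with $\tau=\infty$ if $\delta=0$. If $\gamma_{t-1}$ is replaced by $1$, the first recursion in (15) has solution $\mathbb E(1+y)^{\min(\tau,t)}$. Coefficientwise, $\gamma_t\ge1$, and $\gamma_t\to1$ as $N\to\infty$. Also $\mathbb E\bar u_{T,[k]}=0$. Unrolling the second recursion therefore gives
$$N\operatorname{Var}\bar u_{T,[k]}\ge(1-T/N)\,Q,\qquad\lim_{N\to\infty}N\operatorname{Var}\bar u_{T,[k]}=Q,\tag{16}$$
where
$$Q=\sum_{t=1}^T\mathbb E\binom{\min(\tau,t)}k.$$

For $\delta=0$, we have $Q=\binom{T+1}{k+1}$. In general let $m=\max(k,\lceil L/2\rceil)\le T$. Since $\delta L\le1$,
$$\Pr(\tau\ge m)\ge(1-\delta/2)^{k+L/2}\ge2^{-k}e^{-1/2}.$$
Furthermore $\binom mk\ge(L/2k)^k$, and at least $T/(2k)$ values of $t$ lie in $[m,T]$. Thus $Q\ge cTL^k$.

It remains to pass to the logarithm. Expanding $\bar u_T=\exp(\log\bar u_T)$ shows that $\bar u_{T,[k]}-\mathcal E_k/k!$ is a linear combination of products $\mathcal E_{j_1}\cdots\mathcal E_{j_l}$, with $l\ge2$ and positive indices summing to $k$. For $N\ge N_0T$, Theorem 1 with $r=2k$ and Hölder's inequality give
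$$\|\bar u_{T,[k]}-\mathcal E_k/k!\|_2\le CL^{k/2}\,T/N.$$
Together with (16), this proves the stated limit. It also gives
$$(\operatorname{Var}\mathcal E_k)^{1/2}\ge L^{k/2}\big(c\sqrt{T/N}-CT/N\big),$$
which proves the lower bound when $N_1$ is large enough.

**(b)** We have $\mathcal E_2=2\bar u_{T,[2]}-\bar u_{T,[1]}^2$, so $\mathbb E\,\mathcal E_2=-\gamma_T'(0)$. Put $d_t=\alpha_t'(0)-\gamma_{t-1}'(0)$ and $\varrho=(1-\delta/2)(1-1/N)$. By (15),
$$d_1=1,\qquad d_t=1+\varrho\,d_{t-1},\qquad\gamma_T'(0)=\frac1N\sum_{t=1}^Td_t.$$
Let $L'=\min(L,N)$. Then $1-\varrho\le3/(2L')$, so $\varrho^j\ge1/4$ for integers $0\le j\le L'/2$. It follows that $d_t=\sum_{j<t}\varrho^j\ge L'/8$ for every $t\ge T/2$. Hence $\gamma_T'(0)\ge TL'/(16N)$.

**(c)** Let the states be independent and uniform on $[0,1]$, with the bootstrap proposal, $\theta_0=0$ and all $y_t=1$. Let
$$\Pr(y_t=1\mid x_t)=\big(1+\theta^k\sigma_t(x_t)\big)/2,$$
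where $\sigma_t$ takes a constant value $\pm1$ on each of $4N$ equal intervals. Every such model satisfies Assumption 1 with the stated constants. The target $\partial^k\log Z$ is $k!/(4N)$ times the sum of all $4NT$ signs.

Draw the signs independently and uniformly. Each query reveals at most one of them. Given the algorithm's seed and all the answers it receives, at least $2NT$ signs therefore remain independent and uniform. The conditional variance of the target is at least
$$(k!)^2\,\frac{2NT}{16N^2}=(k!)^2\,\frac T{8N}.$$
This is a lower bound on the mean squared error averaged over the signs, so it holds for at least one choice of them. ∎
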